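# MAX-GAP CAPACITY: SHARP COUNTS AND ACCURACY ON EVERY COMPARISON GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MAX-GAP rule settles a comparison by the criterion on which the two options differ most. The FULCRUM paper shows that $n$ criteria let this rule produce every tournament on $n$ options, and bounds from above the number of tournaments that $m$ criteria produce. We strengthen both results and extend the theory to arbitrary sets of comparisons. For every comparison graph with degrees $d_v$ and every $m\ge3$, the number of realizable orientations is $\prod_v(1+d_v/m)^m$, up to an absolute constant factor per score. Every tournament can be realized with $(1/4+o(1))n$ criteria, and on any graph the number of criteria needed to realize all orientations is within a constant factor of the degeneracy. When there are too few criteria for an exact fit, we determine the worst-case advantage over guessing, up to absolute constants, for every weighted graph and every $m$. On tournaments the resulting accuracy is $1/2+\Theta(\sqrt{m/n})$ for $m\le n$.

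## 1 INTRODUCTION

Options scored on several criteria can be compared by looking only at their largest difference. Take $s(a)=(3,1,0)$, $s(b)=(0,3,1)$ and $s(c)=(1,0,3)$. The first criterion makes $a$ beat $b$, the second makes $b$ beat $c$, and the third makes $c$ beat $a$. Three criteria thus express a preference that no ranking does.

The capacity theorem of the FULCRUM paper (Anonymous, 2026, Theorem 4) measures how far this goes. With $m\le2$ criteria the rule gives exactly the linear orders. With $m=n$ it gives every tournament on $n$ options. In general it gives at most $(2e(n-1)(m+1))^{nm}$ tournaments, so realizing all of them takes $\Omega(n/\log n)$ criteria. The theorem leaves open the true number of realizable tournaments and the number of criteria needed. It also does not address data in which only some pairs are compared, or fits in which some errors are allowed. This paper contributes three results.

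- *Counting.* For every graph and every $m\ge3$, we determine the logarithm of the number of realizable orientations up to an additive $O(nm)$. For tournaments and $3\le m\le n$ it is $nm\ln(n/m)+O(nm)$. This lowers the base of the earlier upper bound by a factor of order $m^2$ and supplies a matching lower bound.
- *Universality.* We reduce the number of criteria sufficient for all tournaments from $n$ to $(1/4+o(1))n$. For a general graph, the number required is proportional to its degeneracy, independently of the number of options.
- *Accuracy.* For arbitrary comparison weights, an explicit sum over the options gives the advantage that $m$ criteria can always achieve. Random verdicts show that it is optimal up to an absolute constant.

Section 2 fixes notation, Section 3 introduces the tools, and Section 4 states the theorems. All proofs are in Appendix A.

## 2 PROBLEM SETTING AND EARLIER BOUNDS

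A *comparison graph* is a finite simple graph $G=(V,E)$ with $n=|V|$ and degrees $d_v$. Given scores $s_h(v)\in\mathbb R$ for $h\in[m]=\{1,\dots,m\}$, the *gap* of a pair $uv$ on criterion $h$ is $|s_h(u)-s_h(v)|$. The scores are *robust* on $G$ if every edge has a unique largest gap and that gap is nonzero. The endpoint with the higher score on that criterion wins, and we write $u\to v$ when $u$ wins. The scores *realize* the resulting orientation of $G$.

Breaking ties between nonzero gaps by a fixed priority yields no further orientations, since the priority can be imitated by rescaling the criteria slightly. Adding a constant criterion changes no verdict.

Let $N_m(G)$ be the number of orientations realizable with $m$ criteria, and let $M(G)$ be the least $m$ with $N_m(G)=2^{|E|}$. The *degeneracy* of $G$ is the largest minimum degree of a subgraph. Equivalently, it is the least $k$ for which $V$ can be listed so that every vertex has at most $k$ earlier neighbors.

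The same rule underlies the Distinguishing Feature model of Parhi & Rajkumar (2023), which is related to the salient-feature model of Bower & Balzano (2020). It is also connected to the low-rank representations studied by Rajkumar et al. (2022). If $s$ realizes a tournament, then for large $\beta$ the matrix with entries $\sum_h\sinh(\beta(s_h(u)-s_h(v)))$ has rank at most $2m$ and the signs of that tournament. Alon, Frankl & Rödl (1985) proved that some square sign matrices require rank linear in their size. Applied to an off-diagonal block, their theorem already gives $M(K_n)=\Omega(n)$, so we do not claim that order of growth as new.

The case $m=1$ is classical. Here $N_1(G)$ counts acyclic orientations and lies between $\prod_v((1+d_v)/e)$ and $\prod_v(1+d_v)$ (see Goddard et al., 1993; Kahale & Schulman, 1996). The best ranking of a worst-case tournament has accuracy $1/2+\Theta(n^{-1/2})$ (Spencer, 1971; de la Vega, 1983). Berger & Shor (1997) and Alon (2002) give degree-dependent and weighted guarantees for rankings. Theorems 1 and 3 extend this picture to many criteria. Appendix B credits the techniques we borrow.

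## 3 TALLIES AND LAYERS

The limits on capacity come from recording how each option fares on each criterion.

**Definition 1 (Tally).** The *tally* of robust scores is the matrix $t\in\mathbb Z^{V\times[m]}$ in which $t_{v,h}$ is the number of edges that $v$ wins on criterion $h$ minus the number it loses on $h$.

**Lemma 1 (Tallies determine verdicts).** *Robust scores with equal tallies realize the same orientation. Consequently, for all $G$ and $m\ge1$,*

$$N_m(G)\le e^{nm}\prod_v(1+2d_v/m)^m,\tag{1}$$

$$N_m(G)\le24^{nm}(25/23)^{2|E|}.\tag{2}$$

*If all orientations of $G$ are realizable with $m$ criteria, then $nm\ge0.165\,|E|$.*

To construct scores, we arrange the criteria as a decision list.

**Definition 2 (Layer).** A *layer* consists of disjoint sets $A,B\subseteq V$ and integer labels $p(v)$ on $A\cup B$. It *covers* the pairs $ab$ with $a\in A$, $b\in B$ and $p(a)+p(b)>0$, and orients them $a\to b$. A *list* of layers orients each covered pair as the first layer covering it does.

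**Lemma 2 (One criterion per layer).** *For every list of $m$ layers there are scores on $m$ criteria that are robust on the covered pairs and orient them as the list does.*

A *run* in a sequence of wins and losses is a maximal stretch of equal verdicts. One layer can settle a whole run for many options at once, and it can do so against two different sets of opponents.

**Lemma 3 (Two-sided sweep).** *Let $X^0,X^1,Y^0,Y^1$ be pairwise disjoint, possibly empty, sets, with $X^0$ and $X^1$ each listed in a fixed order. Suppose each $y\in Y^\alpha$ has prescribed verdicts against an initial segment of $X^\alpha$, forming at most $r$ runs. Then some list of $r+1$ layers covers exactly the prescribed pairs and the pairs between $X^0$ and $X^1$. It gives all the prescribed verdicts and makes every member of $X^0$ beat every member of $X^1$.*

## 4 CAPACITY AND ACCURACY RESULTS

### 4.1 The number of realizable orientations

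**Theorem 1 (Capacity from degrees).** *For every graph $G$ and every $m\ge3$,*

$$(3e)^{-nm}\prod_v\Big(1+\frac{d_v}m\Big)^m\ \le\ N_m(G)\ \le\ (2e)^{nm}\prod_v\Big(1+\frac{d_v}m\Big)^m.$$

*In particular, $\ln N_m(K_n)=nm\ln(n/m)+O(nm)$ uniformly for $3\le m\le n$.*

The theorem determines $\ln N_m(G)$ asymptotically, including the leading constant, whenever the minimum degree divided by $m$ tends to infinity. For example, if $m=n^{\gamma+o(1)}$ with $0<\gamma<1$, then $\ln N_m(K_n)\sim(1-\gamma)nm\ln n$. The earlier upper bound has $1+\gamma$ in place of $1-\gamma$.

The hypothesis $m\ge3$ cannot be weakened to $m\ge2$. Two criteria give only $n!$ tournaments, whereas every fixed $m\ge3$ gives $(n!)^me^{O(n)}$.

### 4.2 The number of criteria needed

**Theorem 2 (Universality).** *(a) If $G$ has degeneracy $k\ge1$, then $0.082\,k\le M(G)\le5k$. (b) Every tournament on $n$ options is realizable with at most*

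$$\frac n4+O\!\left(\frac n{(\log n)^{1/4}}\right)$$

*criteria.*

By (a), 25 criteria realize every orientation of every planar graph. Since $K_n$ has degeneracy $n-1$, the bound in (b) is within a factor $3.1$ of optimal for large $n$.

Part (b) combines two savings of a factor two. Against a randomly ordered block of opponents, an option's verdicts typically form at most about half as many runs as there are opponents. In addition, the two sides of Lemma 3 let two blocks share their criteria. Each option then settles its comparisons with only one of the two blocks, and the other block settles the remaining ones.

### 4.3 Accuracy with fewer criteria

Give the edges of $G$ weights $w_{uv}\ge0$, and let $T$ be an orientation. The *advantage* $\operatorname{Adv}_m(T,w)$ is the maximum, over orientations realizable with $m$ criteria, of the weight oriented as in $T$ minus the weight oriented against $T$.

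This covers repeated and conflicting observations. Suppose that among $N$ outcomes, $u$ beats $v$ exactly $n_{uv}$ times. Take $w_{uv}=|n_{uv}-n_{vu}|$ and let $T$ follow the majorities. The best scores then predict $(N+\operatorname{Adv}_m(T,w))/2$ outcomes correctly. For $m=1$ this is the transitivity ceiling of Anonymous (2026, Theorem 5).

For a nonnegative vector with entries $x_1\ge x_2\ge\cdots$, padded with zeros, define

$$K_m(x)=\sum_{i\le m}x_i+\sqrt m\,\Big(\sum_{i>m}x_i^2\Big)^{1/2}.$$

Let $w_v$ be the vector of weights at $v$, and put $\Phi_m(w)=\sum_vK_m(w_v)$.

**Theorem 3 (Accuracy with $m$ criteria).** *There is an absolute constant $C$ such that, for every weighted graph and every $m\ge1$,*

$$\frac{\Phi_m(w)}{176}\ \le\ \min_T\operatorname{Adv}_m(T,w)\ \le\ \mathbb E_T\operatorname{Adv}_m(T,w)\ \le\ C\,\Phi_m(w),$$

*where the expectation is over a uniformly random orientation.*

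**Corollary 1 (Unit weights).** *With unit weights, the worst-case advantage is $\Theta\big(\sum_v\min\{d_v,\sqrt{md_v}\}\big)$. For $n\ge2$ and $1\le m\le n$, the best accuracy that can be guaranteed on all tournaments is $1/2+\Theta(\sqrt{m/n})$.*

Up to constants, then, each option contributes its $m$ heaviest comparisons in full and gains on the rest in proportion to $\sqrt m$.

## 5 CONCLUSION

**Limitations.** We do not determine the leading constant of $M(K_n)$, and we do not claim that $1/4$ is optimal. The lower bound of Theorem 1 is informative only when degrees are large compared with $m$. The layer constructions use exponentially small differences between gaps, so they give no useful guarantee under noisy scores. Theorem 3 concerns freely chosen scores fitted to given comparisons, and does not address finding the best fit or predicting unseen pairs.

**Conclusion.** On any comparison graph, the degrees govern how many orientations MAX-GAP realizes, the degeneracy governs when it realizes all of them, and the weights at each option govern its worst-case accuracy. On complete graphs, asymptotically one criterion for every four options suffices.

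## REPRODUCIBILITY STATEMENT

No result relies on a computer search. Beyond elementary inequalities, the proofs use the mean and variance of the number of runs (stated in A.5) and Dudley's covering and entropy bounds (stated in A.6).

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A PROOFS

### A.1 LEMMA 1 (TALLIES DETERMINE VERDICTS)

Let $\delta_{v,h}$ be the standard basis of $\mathbb R^{V\times[m]}$. For an edge $uv$, put
$$\Gamma_{uv}=\{\pm(\delta_{u,h}-\delta_{v,h}):h\in[m]\}.$$
If $s$ is robust, the linear function $\langle s,\cdot\rangle$ has a unique maximizer $\gamma_s(uv)$ in $\Gamma_{uv}$. This maximizer identifies the deciding criterion and the winner, and the tally equals $\sum_{uv\in E}\gamma_s(uv)$.

If $s$ and $s'$ have equal tallies, then
$$\sum_{uv\in E}\langle s,\gamma_s(uv)-\gamma_{s'}(uv)\rangle=0.$$
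Every summand is nonnegative, so every summand is zero. Uniqueness gives $\gamma_s(uv)=\gamma_{s'}(uv)$ on all edges.

It remains to count tallies. For $0<x<1$,
$$\#\{z\in\mathbb Z^D:\|z\|_1\le R\}\le\sum_{z\in\mathbb Z^D}x^{\|z\|_1-R}=x^{-R}\Big(\frac{1+x}{1-x}\Big)^D.\tag{3}$$
Row $v$ of the tally has $\ell_1$ norm at most $d_v$. If $d_v>0$, take $D=m$, $R=d_v$ and $x=e^{-m/d_v}$. Since
$$\frac{1+x}{1-x}=1+\frac2{e^{m/d_v}-1}\le1+\frac{2d_v}m,$$
the row has at most $e^m(1+2d_v/m)^m$ possible values. This also holds when $d_v=0$, and multiplying over $v$ proves (1).

The whole tally has $\ell_1$ norm at most $2|E|$. Taking $D=nm$ and $x=23/25$ in (3) proves (2). If $N_m(G)=2^{|E|}$, then (2) gives
$$nm\ge\frac{\ln(1058/625)}{\ln24}\,|E|\ge0.165\,|E|.\qquad\square$$

### A.2 LEMMA 2 (ONE CRITERION PER LAYER)

Write the layers as $(A_h,B_h,p_h)$. Let $P\ge1$ bound the absolute values of all labels, and choose any $0<\varepsilon<1/(2P)$. Define
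$$s_h(v)=\begin{cases}1+\varepsilon^hp_h(v),&v\in A_h,\\-1-\varepsilon^hp_h(v),&v\in B_h,\\0,&\text{otherwise.}\end{cases}\tag{4}$$
For $a\in A_h$ and $b\in B_h$,
$$s_h(a)-s_h(b)=2+\varepsilon^h\big(p_h(a)+p_h(b)\big).$$
This lies in $[2+\varepsilon^h,\,2+2P\varepsilon^h]$ if layer $h$ covers $ab$, and in $(1,2]$ otherwise. All other pairs have gap less than $2$ on criterion $h$.

For $h'>h$ we have $2P\varepsilon^{h'}<\varepsilon^h$. Hence the first layer covering a pair supplies its unique largest gap, and that gap favors the endpoint in $A_h$. $\square$

### A.3 LEMMA 3 (TWO-SIDED SWEEP)

For odd $j\in[r+1]$, let $A_j=X^0\cup Y^1$ and $B_j=X^1\cup Y^0$. For even $j$, exchange the two sets. Each $y\in Y^0\cup Y^1$ therefore lies alternately in $A_j$ and $B_j$.

Let $\ell(y)$ be the length of the segment prescribed for $y$. Choose integers
$$0=c_0(y)\le c_1(y)\le\dots\le c_{r+1}(y)=\ell(y)$$
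so that the positions $c_{j-1}(y)<i\le c_j(y)$ are wins for $y$ when $y\in A_j$ and losses when $y\in B_j$. To do so, leave the first interval empty if the first run has the wrong sign, and then use one interval per run.

Fix an integer $L\ge\max\{|X^0|,|X^1|\}$. In layer $j$, give the $i$th member of either $X^\alpha$ the label $L+1-i\ge1$, and give $y$ the label $c_j(y)-L\le0$. Three kinds of pairs cross between $A_j$ and $B_j$.

- A pair between $X^0$ and $X^1$ has positive label sum. Layer 1 covers it and orients it from $X^0$ to $X^1$.
- A pair between $Y^0$ and $Y^1$ has nonpositive label sum and is never covered.
- The pair formed by $y\in Y^\alpha$ and the $i$th member of $X^\alpha$ is covered exactly when $i\le c_j(y)$. If $i>\ell(y)$, this never happens. Otherwise the first such $j$ satisfies $c_{j-1}(y)<i\le c_j(y)$, so it gives the prescribed verdict. $\square$

### A.4 THEOREM 1 (CAPACITY FROM DEGREES)

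The upper bound follows from (1). For the lower bound, we find edge-disjoint subgraphs whose acyclic orientations can be chosen independently, with each vertex belonging to $m$ of the subgraphs.

*Step 1: acyclic orientations.* We use the known bound
$$N_1(H)\ge\prod_{v\in V(H)}\frac{1+\deg_H(v)}e,\tag{5}$$
and include its proof. List the vertices, and let $b_v$ be the number of earlier neighbors of $v$. An acyclic orientation of the earlier vertices extends to $v$ in at least $1+b_v$ ways, by inserting $v$ into a linear order that induces it. Thus $\ln N_1(H)\ge\sum_v\ln(1+b_v)$.

In a uniformly random listing, $b_v$ is uniform on $\{0,\dots,d\}$, where $d=\deg_H(v)$. So
$$\mathbb E\ln(1+b_v)=\frac{\ln((d+1)!)}{d+1}\ge\ln\frac{d+1}e,$$
which proves (5).

*Step 2: the subgraphs.* Partition $V$ into possibly empty groups $V_1,\dots,V_m$, and give each vertex a bit $\theta(u)$. For $u\in V_g$ and $h\ne g$, put
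$$\theta_h(u)=\begin{cases}\theta(u),&h\equiv g+1\pmod m,\\1-\theta(u),&\text{otherwise.}\end{cases}$$
Both cases occur among the indices $h\ne g$, because $m\ge3$.

For $g\ne h$, let $H_{gh}=H_{hg}$ have vertex set $V_g\cup V_h$. Its edges are the $uv\in E$ with $u\in V_g$, $v\in V_h$ and $\theta_h(u)=\theta_g(v)$. Let $H_{gg}$ have vertex set $V_g$. Its edges are the $uv\in E$ inside $V_g$ with $\theta(u)\ne\theta(v)$. These graphs are edge-disjoint.

*Step 3: simultaneous realization.* Choose an acyclic orientation of each of these graphs. For $g\ne h$, choose an injection $\pi_{gh}=\pi_{hg}:V_g\cup V_h\to[n]$ in which the winner of each edge of $H_{gh}$ has the larger value. Choose an injection $\pi_{gg}:V_g\to[n]$ in which the winner of each edge of $H_{gg}$ has the *smaller* value.

For $u\in V_g$ and $h\ne g$, set
$$a(u)=2n\,\pi_{gg}(u),\qquad y_h(u)=n\,\theta_h(u)+\pi_{gh}(u)\in[2n].$$
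With $\Lambda$ sufficiently large, define
$$s_g(u)=\Lambda+a(u),\qquad s_h(u)=y_h(u)-a(u)\quad(h\ne g).$$

Suppose $u\in V_g$ and $v\in V_h$ with $g\ne h$. Only two gaps grow with $\Lambda$:
$$s_g(u)-s_g(v)=\Lambda+a(u)+a(v)-y_g(v),$$
$$s_h(v)-s_h(u)=\Lambda+a(u)+a(v)-y_h(u).$$
Hence $u$ wins exactly when $y_h(u)>y_g(v)$. On an edge of $H_{gh}$ this means $\pi_{gh}(u)>\pi_{gh}(v)$, as required.

Now let $uv$ be an edge of $H_{gg}$, named so that $\Delta=a(u)-a(v)\ge2n$. Criterion $g$ favors $u$ by $\Delta$. Every other criterion favors $v$, since
$$s_h(v)-s_h(u)=\Delta+y_h(v)-y_h(u)>0.$$
Because $\theta(u)\ne\theta(v)$ and both cases in Step 2 occur, some $h\ne g$ has $\theta_h(v)=1$ and $\theta_h(u)=0$. Its gap exceeds $\Delta$. Thus every largest gap favors $v$, as required.

A sufficiently small generic perturbation makes the scores robust on all of $G$ and preserves these verdicts. Distinct choices of acyclic orientations therefore give distinct realizable orientations of $G$. For $u\in V_g$, let $D_{u,h}$ be its degree in $H_{gh}$. By (5),
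$$N_m(G)\ge\prod_{g\le h}N_1(H_{gh})\ge e^{-nm}\prod_{u\in V}\prod_{h=1}^m(1+D_{u,h}).\tag{6}$$

*Step 4: random groups.* Choose all groups and bits independently and uniformly. Conditional on the group and bit of $u$, each $D_{u,h}$ is binomial with parameters $d_u$ and $p=1/(2m)$. This includes the case where $h$ is the group of $u$. For such a variable $D$,
$$\mathbb E\frac1{1+D}=\frac{1-(1-p)^{d_u+1}}{(d_u+1)p}\le\min\Big\{1,\frac{2m}{d_u+1}\Big\}.$$
Jensen's inequality gives
$$\mathbb E\ln(1+D)\ge-\ln\mathbb E\frac1{1+D}\ge\ln\max\Big\{1,\frac{d_u}{2m}\Big\}\ge\ln\frac{1+d_u/m}3.$$
Taking logarithms and expectations in (6) proves the lower bound. The statement for $K_n$ follows because $n/m\le1+(n-1)/m\le2n/m$ when $m\le n$. $\square$

### A.5 THEOREM 2 (UNIVERSALITY)

**(a)** The graph $G$ has a subgraph of minimum degree $k$, with $n'$ vertices and at least $kn'/2$ edges. If all orientations of $G$ are realizable with $m$ criteria, so are all orientations of this subgraph. Lemma 1 gives $m\ge0.165\,k/2\ge0.082\,k$.

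For the upper bound, define $f(0)=0$ and $f(k)=2(k+1)+f(\lfloor k/2\rfloor)$. Then $f(1)=4$, $f(2)=10$ and $f(3)=12$. For $k\ge4$, induction gives $f(k)\le2k+2+5k/2\le5k$. So $f(k)\le5k$ for all $k$, and by Lemma 2 it suffices to prove the following claim.

*Claim.* If $V$ is listed so that every vertex has at most $k$ earlier neighbors, then every orientation of $G$ is given by a list of at most $f(k)$ layers covering $E$.

The case $k=0$ is trivial. For $k\ge1$, color the vertices $0$ or $1$ in order, giving each a color used by at most half of its earlier neighbors. Let $U^0,U^1$ be the color classes, with the inherited order.

For $y\in U^1$, the members of $U^0$ preceding $y$ form an initial segment of $U^0$. The orientation prescribes at most $k$ verdicts on this segment. Fill in the others so that there are at most $k$ runs. Apply Lemma 3 with $X^0=U^0$, $Y^0=U^1$ and $X^1=Y^1=\emptyset$. It gives $k+1$ layers covering exactly the pairs between the classes whose later endpoint is in $U^1$, and it orients the edges among them correctly.

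Exchange the classes and repeat. These $2(k+1)$ layers settle all edges between the classes and cover no pair inside a class. In the graph of remaining edges, every vertex has at most $\lfloor k/2\rfloor$ earlier neighbors. Append the list that induction provides for this graph. Appended layers cannot change earlier verdicts, so the claim follows.

**(b)** Let $T$ be a tournament, with $n$ large, and put $b=\lfloor\frac14\log_2n\rfloor$.

*Step 1: paired blocks.* A tournament on at least $2^j$ vertices, $j\ge1$, has a vertex that beats at least $2^{j-1}$ others. Iterating this shows that any $4^b\le\sqrt n$ vertices contain a transitive subtournament on $2b$ vertices. Remove such subtournaments until fewer than $\sqrt n$ vertices remain, and split each into its upper and lower half.

We obtain disjoint blocks $X_i^0,X_i^1$ of size $b$, for $1\le i\le q\le n/(2b)$. Every member of $X_i^0$ beats every member of $X_i^1$.

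*Step 2: sharing the comparisons.* For $i\ne j$, assign each $y\in X_j^\alpha$ to the block
$$X_i^\alpha\ \text{ if } i<j,\qquad X_i^{1-\alpha}\ \text{ if } i>j.$$
Thus $y$ is assigned to exactly one of $X_i^0,X_i^1$ for each $i\ne j$.

Consider $x\in X_i^\alpha$ and $y\in X_j^{\alpha'}$ with $i<j$. The vertex $y$ is assigned to the block of $x$ exactly when $\alpha=\alpha'$. The vertex $x$ is assigned to the block of $y$ exactly when $\alpha\ne\alpha'$. So the pair $xy$ belongs to exactly one assignment of a vertex to a block.

*Step 3: few runs.* Order each block uniformly at random. A uniformly ordered sequence of $z$ wins and $b-z$ losses has a number of runs $R$ satisfying (Wald & Wolfowitz, 1940)
$$\mathbb ER=1+\frac\zeta b,\qquad\operatorname{Var}R=\frac{\zeta(\zeta-b)}{b^2(b-1)},\qquad\text{where }\zeta=2z(b-z).$$
Since $0\le\zeta\le b^2/2$, we have $\mathbb ER\le1+b/2$ and $\operatorname{Var}R\le b/4$.

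Put $r=\lfloor1+b/2+b^{3/4}\rfloor$. Call an assignment *bad* if the verdicts of the vertex along the block form more than $r$ runs, and *good* otherwise. By Chebyshev's inequality, each assignment is bad with probability at most $1/(4\sqrt b)$. Fix block orders for which at most $\binom n2/(4\sqrt b)$ pairs belong to bad assignments.

*Step 4: the main list.* For each $i$, apply Lemma 3 with $X^\alpha=X_i^\alpha$. Let $Y^\alpha$ consist of the vertices with a good assignment to $X_i^\alpha$, and prescribe their verdicts in $T$ against the whole block. The four sets are disjoint by Step 2.

The resulting $r+1$ layers orient every pair they cover as $T$ does. For pairs between $X_i^0$ and $X_i^1$, this is ensured by Step 1. Concatenate these lists. The combined list agrees with $T$ wherever it gives a verdict, and its length is at most
$$\frac n{2b}\Big(\frac b2+b^{3/4}+2\Big)=\frac n4+O(nb^{-1/4}).$$

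*Step 5: the remaining pairs.* An uncovered pair belongs to a bad assignment, lies inside a block, or contains a vertex outside all blocks. The graph $G'$ of uncovered pairs therefore has at most
$$\frac{n^2}{8\sqrt b}+nb+n^{3/2}=O(n^2b^{-1/2})$$
edges. A graph of degeneracy $k$ has at least $k(k+1)/2$ edges, so $G'$ has degeneracy $O(nb^{-1/4})$.

Append the $O(nb^{-1/4})$ layers that the claim in (a) provides for $G'$. The list now covers every pair and agrees with $T$. Lemma 2 completes the proof. $\square$

### A.6 THEOREM 3 (ACCURACY WITH $m$ CRITERIA) AND COROLLARY 1

**Lower bound.** Fix an orientation $T$.

*Step 1: a sampling inequality.* Let $r\ge1$ be an integer, let $a$ be a real vector, and let $\xi_i$ be independent Bernoulli variables with mean $1/(2r)$. We show that
$$r\,\mathbb E\Big|\sum_ia_i\xi_i\Big|\ge\frac{K_r(|a|)}{22}.\tag{7}$$
Let $x_1\ge x_2\ge\cdots$ be the absolute values of the entries, padded with zeros. Put $H=\sum_{i\le r}x_i$ and $\tau=(\sum_{i>r}x_i^2)^{1/2}$, so that $K:=K_r(|a|)=H+\sqrt r\,\tau$.

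Let $\eta_i=\xi_i-\xi_i'$, where $\xi'$ is an independent copy of $\xi$. The $\eta_i$ are independent and symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability
$$\rho=\frac1r\Big(1-\frac1{2r}\Big)\in\Big[\frac1{2r},\frac1r\Big].$$
With $Z=\sum_ix_i\eta_i$, symmetry and the triangle inequality give $\mathbb E|Z|\le2\,\mathbb E|\sum_ia_i\xi_i|$. By Jensen's inequality, deleting terms from $Z$ cannot increase $\mathbb E|Z|$.

Suppose $H\ge\sqrt r\,\tau$. Keep the first $r$ terms, and consider the events on which exactly one of $\eta_1,\dots,\eta_r$ is nonzero. This gives
$$\mathbb E|Z|\ge\rho(1-\rho)^{r-1}H\ge\frac H{2er}\ge\frac K{4er}.$$

Suppose instead that $H<\sqrt r\,\tau$. For $i>r$ we have $x_i\le H/r<\tau/\sqrt r$. Hence $Z'=\sum_{i>r}x_i\eta_i$ satisfies
$$\mathbb EZ'^2=\rho\tau^2,\qquad\mathbb EZ'^4\le\rho\tau^4/r+3\rho^2\tau^4\le5\rho^2\tau^4.$$
Hölder's inequality gives
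$$\mathbb E|Z|\ge\mathbb E|Z'|\ge\frac{(\mathbb EZ'^2)^{3/2}}{(\mathbb EZ'^4)^{1/2}}\ge\frac\tau{\sqrt{10r}}\ge\frac K{2\sqrt{10}\,r}.$$
In both cases $\mathbb E|Z|\ge K/(11r)$, which proves (7).

*Step 2: a random partition.* Take $r=\max\{1,m-2\}$. Independently put each vertex in $Y$ with probability $1/2$, and in each of $X_1,\dots,X_r$ with probability $1/(2r)$. Write $X=\bigcup_jX_j$.

Let $a_{yx}=w_{yx}$ if $y\to x$ in $T$, let $a_{yx}=-w_{yx}$ if $x\to y$, and let $a_{yx}=0$ on nonedges. Define
$$S_j(y)=\sum_{x\in X_j}a_{yx},\qquad S=\sum_{y\in Y}\sum_{j=1}^r|S_j(y)|.$$
Conditioning on $y\in Y$ and applying (7) gives $\mathbb ES\ge\Phi_r(w)/44$. Fix a partition with $S\ge\Phi_r(w)/44$.

For $r\le m$, in the notation of Step 1, Cauchy–Schwarz gives
$$K_m(x)\le H+\sqrt m\Big(\sum_{r<i\le m}x_i^2\Big)^{1/2}+\sqrt m\Big(\sum_{i>m}x_i^2\Big)^{1/2}\le H+\sqrt{2m}\,\tau\le\sqrt{2m/r}\,K_r(x).\tag{8}$$

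*Step 3: scores when $m\ge3$.* List $X$ group by group. Prescribe that $y\in Y$ beats all of $X_j$ if $S_j(y)\ge0$, and loses to all of $X_j$ otherwise. There are at most $r$ runs. Lemma 3, with $X^0=X$, $Y^0=Y$ and the other two sets empty, gives these verdicts with $r+1=m-1$ layers. They contribute $S$ to the advantage.

Use the scores (4) with $2P\varepsilon<1/n$. In every layer, $X$ is one side and $Y$ is the other. So pairs inside $X$ or inside $Y$ have all gaps below $1/n$, while pairs between $X$ and $Y$ have a largest gap above $2$.

Add a criterion taking the distinct values $1/n,2/n,\dots,1$. It decides exactly the pairs inside $X$ or inside $Y$. Negating it if necessary makes their total contribution nonnegative. Since $m\le3r$, inequality (8) yields
$$\operatorname{Adv}_m(T,w)\ge S\ge\frac{\Phi_m(w)}{44\sqrt6}\ge\frac{\Phi_m(w)}{176}.$$

*Step 4: scores when $m\le2$.* Here $r=1$. Let $Y^+=\{y\in Y:S_1(y)\ge0\}$ and $Y^-=Y\setminus Y^+$. Either placing $Y^+$ above $X$ or placing $Y^-$ below $X$ contributes at least $S/2$. Use the better choice.

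Order each of the two sets used so that its internal contribution is nonnegative, reversing its order if needed. Add the remaining vertices one at a time, at the top or the bottom, whichever gives a nonnegative contribution. One criterion realizes the resulting linear order. By (8), $\Phi_m(w)\le2\Phi_1(w)$, so
$$\operatorname{Adv}_m(T,w)\ge S/2\ge\Phi_m(w)/176.$$

**Upper bound.** The *VC dimension* of a family $\mathcal F\subseteq\{\pm1\}^I$ is the largest size of a subset of $I$ on which every sign pattern occurs. We use two results of Dudley (see Vershynin, 2018, Theorems 8.3.18 and 8.1.3). The constants $C_1,C_2,C_3$ below are absolute.

- If $\mathcal F$ has VC dimension at most $D$, where $D\ge1$, then for every probability measure $\mu$ on $I$ and every $0<\delta<2$, the family can be covered by at most $(4/\delta)^{C_1D}$ balls of radius $\delta$ in $L^2(\mu)$.
- A centered process with sub-Gaussian increments in a metric has expected supremum at most $C_2\int_0^\infty\sqrt{\ln\mathcal N(\delta)}\,d\delta$, where $\mathcal N(\delta)$ is the covering number at radius $\delta$.

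Let $\sigma_i$ be independent uniform signs, let $z\in\mathbb R^I$ be nonzero, and take $\mu(i)=z_i^2/\|z\|_2^2$. By Hoeffding's inequality, the process $f\mapsto\sum_i\sigma_iz_if_i/\|z\|_2$ has sub-Gaussian increments in $L^2(\mu)$. The two results give
$$\mathbb E\max_{f\in\mathcal F}\sum_i\sigma_iz_if_i\le C_3\sqrt D\,\|z\|_2,\tag{9}$$
which is trivial for $z=0$.

Encode orientations by signs relative to a fixed reference orientation. By the last assertion of Lemma 1, the realizable orientations of any set of edges on $n'$ vertices have VC dimension at most $n'm/0.165<7n'm$.

At each vertex $v$, mark its $m$ heaviest edges, or all its edges if $d_v<m$. Let $H_v$ be their total weight and let $\tau_v$ be the Euclidean norm of the other weights at $v$. Then $\Phi_m(w)=\sum_v(H_v+\sqrt m\,\tau_v)$. Edges marked at either endpoint contribute at most $\sum_vH_v$ to any advantage.

Number the vertices so that $\tau_1\ge\dots\ge\tau_n$. For $j\ge1$ with $2^j\le n$, let $E_j$ consist of the unmarked edges whose higher-numbered endpoint lies in $[2^j,2^{j+1})$. These sets partition the unmarked edges. The set $E_j$ spans fewer than $2^{j+1}$ vertices, and its squared weights sum to at most $2^j\tau_{2^j}^2$.

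For uniformly random $T$, inequality (9) bounds the expected maximum contribution of $E_j$ by
$$C_3\sqrt{7m\,2^{j+1}}\cdot2^{j/2}\tau_{2^j}=C_3\sqrt{14m}\;2^j\tau_{2^j}.$$
Monotonicity gives $2^j\tau_{2^j}\le2\sum_{2^{j-1}<i\le2^j}\tau_i$. The maximum of a sum is at most the sum of the maxima, so
$$\mathbb E_T\operatorname{Adv}_m(T,w)\le\sum_vH_v+2C_3\sqrt{14m}\sum_v\tau_v\le C\,\Phi_m(w).$$
The middle inequality of the theorem is immediate.

**Corollary 1.** With unit weights, $K_m(w_v)=d_v$ if $d_v\le m$. Otherwise $K_m(w_v)=m+\sqrt{m(d_v-m)}$, which lies between $\sqrt{md_v}$ and $2\sqrt{md_v}$. This proves the first statement. On $K_n$ with $m\le n$, the sum is $\Theta(n\sqrt{mn})$, and the best accuracy equals $1/2+\operatorname{Adv}_m(T,w)/(n(n-1))$. $\square$

## B EXTENDED RELATED WORK

**Counting by tallies.** Recovering a threshold rule from summed statistics goes back to Chow (1961). Geometrically, Lemma 1 uses the unique decomposition of a vertex of a Minkowski sum. Allamigeon et al. (2026, Lemma 2.1 and Proposition 2.3), building on Sturmfels & Zelevinsky (1993), use the same injection followed by a lattice-point count for coherent matching fields. Lemma 1 applies that method to MAX-GAP. The new step in Theorem 1 is the matching construction in A.4.

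**Lists and runs.** Decision lists are due to Rivest (1987), and simulating them with geometrically decreasing weights is standard. Hansen & Podolskii (2013) study related max-plus threshold representations. Paying one dimension per sign change, after a random ordering, is the idea of Alon, Frankl & Rödl (1985). Extracting homogeneous pieces of logarithmic size and treating a sparse remainder separately follows the outline of Erdős & Moser (1964) for majority voting. Theorem 2(b) adds the two-sided sweep and the assignment that lets paired blocks share their criteria.

**Advantage over guessing.** Random splitting followed by a first-moment estimate is familiar from work on a single ranking (Spencer, 1971; Alon, 2002). The expression $K_m$ is the classical $\ell_1$–$\ell_2$ interpolation functional, up to constants, which Montgomery-Smith (1990) used to describe the tails of random signed sums. Theorem 3 shows that its sum over the options measures the worst-case advantage of MAX-GAP.
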